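\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\Sd}{\mathbb S^{d-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bk}{\mathbf k}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\sS}{\mathsf S}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\dv}{div}

\title{Do Shallow Neural Networks Learn the Smooth Part of a PDE Solution First?\\ Homogenization of Gradient Descent in Periodic Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

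\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a shallow neural network is expected to recover the smooth part of the solution of an elliptic equation first. We show that this fails for periodic coefficients of small period $\e$, and we determine what happens instead. We treat the Deep Ritz Method (DRM) and, for smooth coefficients, Physics-Informed Neural Networks (PINNs). The dimension $d$ is arbitrary, the medium is heterogeneous in every direction, and training starts from zero output. For sufficiently wide $\ReLU^p$ networks with a fixed random hidden layer, we compute the limit of the training trajectory as $\e\to0$. Until times of order $\e^{-(d+2p-1)}$, DRM stalls at the solution for the arithmetic mean of the coefficients, and PINN stalls at zero. On that time scale both move toward the homogenized solution by explicit laws. In media with cubic symmetry, DRM learns all fixed frequencies of a compactly supported solution at the same rate, while PINN follows a heat equation, so its frequency bias is reversed. If the hidden layer is adapted by any rule that keeps the inner weights bounded and preserves sufficient descent, then at any width the error remains of order one for all times $o(\e^{-2p})$. This exponent is optimal.
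\end{abstract}

\section{Introduction}

Two opposite frequency biases are present when a neural network is trained to solve a partial differential equation (PDE). The network favors low frequencies~\cite{rahaman,xu,zzzz}, and the differential operator in the loss favors high ones. He, Liang, Zhao and Zhong~\cite{hlzz} asked which of the two prevails for Physics-Informed Neural Networks (PINNs)~\cite{pinn} and the Deep Ritz Method (DRM)~\cite{drm}. From a spectral analysis of shallow $\ReLU^p$ networks for the one-dimensional Poisson equation, they concluded that the network prevails. Gradient descent then finds the smooth part of the solution quickly and the oscillatory part slowly, which is the opposite of an unpreconditioned finite element iteration.

This behavior would be most useful for equations with rapidly varying coefficients $A(x/\e)$. The smooth part of the solution is then the homogenized solution, and it is usually the quantity of interest. A solver that finds the smooth part first would perform numerical homogenization without resolving the fine scale. Gangal, Kim and Carney~\cite{gkc} asked whether the homogenized solution arises in training in this way, and if not, why.

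We answer both questions for periodic media by homogenizing the training dynamics itself. The mechanism is as follows. A macroscopic profile $U$ has the correct energy only when it is accompanied by its corrector $\e\chi(x/\e)\cdot\nabla U$. The corrector is negligible in $L^2$, but it requires much larger network coefficients than $U$ does. The speed at which $U$ can move is therefore set by the corrector, whose cost is a quadratic form in $\nabla U$. On macroscopic profiles, gradient descent thus acts in an $H^1$ metric, whatever the smoothness of the activation. This metric balances the $H^1$-type loss of DRM, and it is dominated by the $H^2$-type loss of PINN.

All results assume a periodic medium that is heterogeneous in every direction (and smooth, for PINN), a fixed boundary penalty, exact integration and zero initial outer weights. Our contributions are the following.
\begin{itemize}
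\item For a fixed random $\ReLU^p$ hidden layer of sufficient polynomial width, we identify the limit of gradient descent on the time scale $\e^{-(d+2p-1)}$. DRM solves an elliptic equation with memory, and PINN follows a gradient flow in an $H^1$ metric (Theorems~\ref{thm_drm} and~\ref{thm_pinn}). The same limits hold when all parameters are trained, provided that the network is wider and has one more degree of smoothness (Proposition~\ref{prop_lazy}).
\item In this setting a fixed small $L^2$ error takes $\Theta(\e^{-(d+2p-1)})$ steps for DRM and $\Theta(\e^{-(d+2p+1)})$ steps for PINN. In media with cubic symmetry, the macroscopic frequency bias is reversed for PINN, and it disappears for DRM on compactly supported solutions (Corollaries~\ref{cor_bias} and~\ref{cor_steps}).
\item At any width, no adaptation of the hidden layer with bounded inner weights and sufficient descent removes the error in time $o(\e^{-2p})$. The exponent $2p$ is optimal in every dimension (Theorem~\ref{thm_adapt} and Proposition~\ref{prop_sharp}). For $d=1$, such adaptation does not improve the order of the training time.
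\end{itemize}

Section~\ref{sec_related} discusses earlier work. Section~\ref{sec_linear} derives the limit dynamics and their consequences, and Section~\ref{sec_adapt} treats trainable hidden layers. Section~\ref{sec_conclusion} concludes. The longer proofs are in Appendix~\ref{app}.

\section{Related Works}\label{sec_related}

\subsection{Homogenization and classical methods}
We use the classical theory of periodic homogenization~\cite{blp} and two-scale convergence~\cite{nguetseng,allaire}. It is well known that finite elements on a mesh much coarser than $\e$ see the arithmetic mean of the coefficients. This is a motivation for multiscale bases~\cite{houwu}. That failure is one of approximation. The wide networks in Section~\ref{sec_linear} do resolve the fine scale, and their failure comes from the optimization.

The resolvent of the DRM dynamics turns out to be a homogenization problem with a higher-order singular perturbation. For fourth-order perturbations, such static problems were studied in~\cite{blp,fm,niushen}, where the effective tensor interpolates between the mean and the homogenized one. It is also known that homogenization can create memory, for example in viscoelasticity~\cite{fs}. Here both effects arise from the training algorithm.

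\subsection{Neural networks for multiscale equations}
The spectral picture in~\cite{hlzz} builds on~\cite{zzzz}. The sequel~\cite{hlzz2} finds numerically that the operator can prevail for well-scaled multilayer networks, and contrasts this with the shallow case. Our results do not affect the analysis of the Poisson equation in~\cite{hlzz}. They show that its conclusion does not hold uniformly over elliptic coefficients, and that the operator can prevail already for a shallow network.

Failures of PINNs with oscillatory coefficients are reported in~\cite{llz,gkc}. Leung, Lin and Zhang~\cite{llz} suggest that the network behaves like a coarse finite element space with averaged coefficients. We prove this for the first stage of DRM, and we find that PINN stays at zero instead. The closest rigorous result is in~\cite{gkc}, which shows under boundedness assumptions on the parameters that the tangent kernel of a PINN blows up as $\e\to0$, at the rate $\e^{-2}$. This stiffness accounts for a factor $\e^{-2}$ in our step count $\e^{-(d+2p+1)}$. It does not determine what is learned, or when.

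Several of our tools are known. The description of $\ReLU^p$ features by the Radon transform and Sobolev norms appears in~\cite{ongie,bach23,zzzz}. The sampling lemma follows the leverage score method of Bach~\cite{bach17}, with polynomial reproduction in parameter space as in~\cite{siegelxu}. Proposition~\ref{prop_lazy} is a lazy training argument~\cite{cob}. The use of energy dissipation to limit the growth of a network norm is due to Wojtowytsch and E~\cite{we}. We prove the versions that we need.

\section{$\ReLU^p$ Neural Networks in Periodic Media}\label{sec_linear}

Let $\Omega$ be a connected Lipschitz domain contained in the unit ball of $\R^d$, $d\ge1$, and let $f\in L^2(\Omega)$. We consider
\begin{equation}\label{eq_pde}
L_\e u:=-\dv\big(A(x/\e)\nabla u\big)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The matrix field $A$ on $\Td=\R^d/\mathbb Z^d$ is symmetric, bounded, measurable and uniformly elliptic. For PINN we also assume $A\in C^\infty$. We write $\langle\cdot\rangle$ for the mean over $\Td$, $H^r_\#$ for the mean-zero functions in $H^r(\Td)$, and $W^\e(x)=W(x,x/\e)$.

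The corrector $\chi_e\in H^1_\#$ for $e\in\R^d$ solves $\dv A(e+\nabla\chi_e)=0$, and $\chi_j$ denotes the corrector for the $j$-th coordinate vector. The mean and homogenized tensors are
\[
\bar A=\langle A\rangle,\qquad A_*e=\langle A(e+\nabla\chi_e)\rangle ,
\]
and we put $L_*=-\dv(A_*\nabla\,\cdot\,)$. We assume throughout that the medium is \emph{heterogeneous in every direction}:
\begin{equation}\label{eq_H}
\dv(Ae)\not\equiv0\quad\text{for every }e\ne0 .
\end{equation}
Equivalently, $\chi_e\neq0$ for $e\ne0$. Since $(\bar A-A_*)e\cdot e=\langle A\nabla\chi_e\cdot\nabla\chi_e\rangle$, this says that $\bar A-A_*$ is positive definite. For $d=1$ it only excludes constant coefficients. For $d\geq2$ it also excludes, for example, layered scalar media.

\subsection{PINN, DRM and gradient descent}
Fix a penalty $\lambda>0$. The loss $\cL$ is one of
\begin{align*}
\cL_{\rm DRM}(u)&=\frac12\int_\Omega A^\e\nabla u\cdot\nabla u-\int_\Omega fu+\frac\lambda2\int_{\partial\Omega}u^2,\\
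\cL_{\rm PINN}(u)&=\frac12\int_\Omega(L_\e u-f)^2+\frac\lambda2\int_{\partial\Omega}u^2 .
\end{align*}
Set $m=1$ for DRM and $m=2$ for PINN. Let $u^\e$ be the exact minimizer of the loss. By classical homogenization, $u^\e$ converges in $L^2(\Omega)$ to a limit $u_*$.

For PINN, $u^\e$ solves~\eqref{eq_pde}, and $u_*\in H^1_0(\Omega)$ solves $L_*u_*=f$. For DRM, let $E_B$ denote the loss with $A^\e$ replaced by a constant matrix $B$. Then $u_*$ minimizes $E_{A_*}$ over $H^1(\Omega)$, and $\cL(u^\e)\to E_{A_*}(u_*)$. Thus the bias caused by the penalty is not counted as a training error. We denote the minimizer of $E_{\bar A}$ by $\bar u$. If $f\ne0$, then
\begin{equation}\label{eq_gap}
\Delta_f:=\int_\Omega f(u_*-\bar u)=2\big(E_{\bar A}(\bar u)-E_{A_*}(u_*)\big)\ge\int_\Omega(\bar A-A_*)\nabla\bar u\cdot\nabla\bar u>0 .
\end{equation}

Both losses have the form
\begin{equation}\label{eq_ls}
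\cL(u)=\cL(u^\e)+\tfrac12\|Ju-Y\|^2,\qquad Y=Ju^\e,\qquad \|Y\|\le C .
\end{equation}
For PINN, $Ju=(L_\e u,\sqrt\lambda\,u|_{\partial\Omega})\in L^2(\Omega)\times L^2(\partial\Omega)$. For DRM, $J$ is the identity map into $H^1(\Omega)$ with the norm $\|u\|_\e^2=\int_\Omega A^\e\nabla u\cdot\nabla u+\lambda\int_{\partial\Omega}u^2$. Constants $c,C$ never depend on $\e$ or on the width.

Let $p\ge m$ be an integer and $\sigma(z)=\max\{z,0\}^p$. Let $\mu$ be the uniform probability measure on $\Theta=\Sd\times[-1,1]$. For $\vartheta=(w,b)$, put $\sigma_\vartheta(x)=\sigma(w\cdot x-b)$. We draw $\vartheta_1,\dots,\vartheta_N$ independently from $\mu$, keep them fixed, and run
\begin{equation}\label{eq_gd}
u_n=\sum_{i=1}^Na_i^n\sigma_{\vartheta_i},\qquad \ba^0=0,\qquad \ba^{n+1}=\ba^n-\frac\eta N\nabla_\ba\cL(u_n),\qquad 0<\eta\le\frac1\Lambda .
\end{equation}
Here $\Lambda$ is the largest eigenvalue of $\mathbf R/N$, and $\mathbf R=\nabla^2_\ba\cL$ is the penalized Gram matrix. For $d=1$ this is the linear model of~\cite{hlzz} with random orientations and biases. The \emph{training time} is $t_n=n\eta$. We set
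\[
s=p+\frac{d+1}2,\qquad \rho=\e^{2s-2}=\e^{d+2p-1},\qquad \gamma=\frac{|\Sd|}{(2\pi)^{d-1}(p!)^2},
\]
with $|\mathbb S^0|=2$. In this section we assume that $N=N(\e)\ge2$ satisfies
\begin{equation}\label{eq_width}
\frac{N}{\log N}\,\e^{\,d(s-1)/(s-m)}\longrightarrow\infty\qquad(\e\to0).
\end{equation}
For DRM this asks for slightly more than one neuron per period cell.

\subsection{The cost of an oscillation}
We first determine how large the outer weights must be to produce an oscillation of period $\e$. The limit dynamics depends on the exact constant. For $\beta\in L^2(\mu)$, let $T\beta=\int\beta(\vartheta)\sigma_\vartheta\,d\mu$, and write $|v|_{\dot H^r}^2=(2\pi)^{-d}\int|\xi|^{2r}|\hat v|^2d\xi$.

\begin{lemma}\label{lem_radon}
\begin{enumerate}
\item[(i)] $\|T\beta\|_{H^s(\Omega)}\le C\|\beta\|$.
\item[(ii)] If $Z\in C_c^\infty(\Omega)$ is orthogonal to the polynomials of degree at most $p$, then $|\int Z\,T\beta|\le\gamma^{-1/2}|Z|_{\dot H^{-s}}\|\beta\|$.
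\item[(iii)] Every real Schwartz function $v$ equals $T(\beta'+\beta'')$ on $\Omega$, where
\[
\|\beta'\|\le\gamma^{1/2}|v|_{\dot H^s},\qquad\|\beta''\|\le C\int(1+|\xi|)^p|\hat v|\,d\xi ,
\]
and $\beta'(w,\cdot)=0$ whenever the line $\R w$ misses the support of $\hat v$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app_radon}.\end{proof}

For $\alpha\in\R^N$, let $\|\alpha\|^2=N^{-1}\sum\alpha_i^2$ and $T_N\alpha=N^{-1}\sum\alpha_i\sigma_{\vartheta_i}$. The next lemma compares $T_N$ and $T$ in the norm $\|v\|_{(h)}^2=\sum_{j\le m}h^{2(j-s)}\|\nabla^jv\|^2_{L^2(\Omega)}$.

\begin{lemma}\label{lem_sample}
Let $0<h\le1$ and $0<\delta\le1/2$. With probability at least $1-CN^2e^{-cNh^d\delta^2}$, the following two statements hold. For every $\alpha$ there is $\beta$ with $\|\beta\|^2+\|T_N\alpha-T\beta\|_{(h)}^2\le(1+2\delta)\|\alpha\|^2$. For every $\beta$ there is $\alpha$ with $\|\alpha\|^2+\|T_N\alpha-T\beta\|_{(h)}^2\le(1+2\delta)\|\beta\|^2$.
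\end{lemma}
\begin{proof}See Appendix~\ref{app_sample}.\end{proof}

For PINN we also need the following estimate. It says that a function with bounded residual must either oscillate on the scale $\e$ or be almost constant.

\begin{lemma}\label{lem_lock}
Let $A$ be smooth and $r\in\{1,2\}$. For small $\e$ and all $u\in H^2(\Omega)$,
\[
\|\nabla u\|_{L^r(\Omega)}\le C\e\big(\|L_\e u\|_{L^r(\Omega)}+\|\nabla u\|_{W^{1,r}(\Omega)}\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app_lock}.\end{proof}

We recall two-scale compactness~\cite{nguetseng,allaire}. A bounded sequence $u_\e$ in $H^1(\Omega)$ has a subsequence with a \emph{two-scale limit} $(U,U_1)\in H^1(\Omega)\times L^2(\Omega;H^1_\#)$. This means that $u_\e\rightharpoonup U$ in $H^1$ and
\[
\int_\Omega\nabla u_\e\cdot\Psi^\e\to\int_\Omega\big\langle(\nabla U+\nabla_yU_1)\cdot\Psi\big\rangle
\]
whenever $\Psi(x,y)$ is smooth, or is the product of an $L^2$ function of $x$ and a bounded function of $y$. Then $u_\e\to U$ in $L^2(\Omega)$ and in $L^2(\partial\Omega)$. Moreover $\liminf\cL_{\rm DRM}(u_\e)\ge\mathcal E(U,U_1)$, where
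\[
\mathcal E(U,U_1)=\frac12\int_\Omega\big\langle A(\nabla U+\nabla_yU_1)\cdot(\nabla U+\nabla_yU_1)\big\rangle-\int_\Omega fU+\frac\lambda2\int_{\partial\Omega}U^2 .
\]
For smooth $V,V_1$ one has $\cL_{\rm DRM}(V+\e V_1^\e)\to\mathcal E(V,V_1)$, and $\min\mathcal E=E_{A_*}(u_*)$.

We rescale the outer weights by $\alpha=\e^{s-1}N\ba$, so that the network is $\cT\alpha:=\e^{1-s}T_N\alpha$. For functions on $\Td$ we define
\[
[\chi,\chi']=\gamma\sum_{\bk\in\mathbb Z^d}|2\pi \bk|^{2s}\hat\chi(\bk)\overline{\hat\chi'(\bk)},\qquad[\chi]^2=[\chi,\chi].
\]
In these units a smooth profile costs nothing in the limit, and an oscillation $\e U_1^\e$ costs $\int[U_1]^2dx$.

\begin{proposition}\label{prop_cost}
Assume~\eqref{eq_width}. There are events of probability tending to one such that the following holds along every sequence $\e\to0$, for all hidden parameters in these events.
\begin{enumerate}
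\item[(a)] $\|\cT\alpha\|_{H^1}\le C(\|J\cT\alpha\|+\|\alpha\|)$. For PINN, also $\|\nabla\cT\alpha\|_{L^2}\le C(\e\|J\cT\alpha\|+\|\alpha\|)$.
\item[(b)] If $\alpha_\e$ is bounded and $\cT\alpha_\e$ has two-scale limit $(U,U_1)$, then $\int_\Omega[U_1]^2\le\liminf\|\alpha_\e\|^2$.
\item[(c)] Let $v_\e=V+\e V_1^\e+\e^2V_2^\e$ with $V\in C_c^\infty(\R^d)$ and $V_1,V_2\in C_c^\infty(\R^d\times\Td)$. There are $\alpha_\e$ with $\|J(\cT\alpha_\e-v_\e)\|\to0$ and $\limsup\|\alpha_\e\|^2\le\int_{\R^d}[V_1]^2$. If $V_1=V_2=0$, one can take $\|\alpha_\e\|^2\le C_V\rho$.
\item[(d)] $c\e^{2-2m}\le\Lambda\le C\e^{2-2m}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app_cost}.\end{proof}

\subsection{Limit dynamics of DRM}
Since $s>1$, the form $\langle A\nabla\chi\cdot\nabla\chi'\rangle$ is compact and positive definite on $H^s_\#$ with the inner product $[\cdot,\cdot]$. Let $\psi_j$ be an orthonormal eigenbasis, with eigenvalues $\nu_j>0$, and let $c_j=\langle A\nabla\psi_j\rangle\in\R^d$. Expanding in this basis gives, for $z\ge0$,
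\begin{equation}\label{eq_Az}
\begin{gathered}
\inf_{\chi\in H^s_\#}\Big\{\big\langle A(e+\nabla\chi)\cdot(e+\nabla\chi)\big\rangle+z[\chi]^2\Big\}=A_ze\cdot e,\\
A_z:=\bar A-\sum_j\frac{c_j\otimes c_j}{z+\nu_j}.
\end{gathered}
\end{equation}
By density $A_0=A_*$, so $\sum|c_j|^2/\nu_j<\infty$. Hence the \emph{memory kernel}
\[
M(\tau)=\sum_je^{-\nu_j\tau}\,c_j\otimes c_j
\]
is bounded and continuous on $[0,\infty)$, and $\int_0^\infty M=\bar A-A_*$. Define $U_{\rm DRM}$ as the solution $U$ of
\begin{equation}\label{eq_memory}
\int_\Omega\Big(\bar A\nabla U(\tau)-\int_0^\tau M(\tau-\tau')\nabla U(\tau')\,d\tau'\Big)\cdot\nabla V+\lambda\int_{\partial\Omega}U(\tau)V=\int_\Omega fV
\end{equation}
for all $V\in H^1(\Omega)$. This is a Volterra equation of the second kind with a bounded kernel. It has a unique solution in $C([0,\infty);H^1(\Omega))$, which grows at most exponentially.

\begin{theorem}\label{thm_drm}
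Consider~\eqref{eq_gd} for DRM with $p\ge1$, under~\eqref{eq_H} and~\eqref{eq_width}. For every $\tau_0<\infty$ and every $\underline t_\e\to\infty$,
\[
\max_{n:\ \underline t_\e\le t_n\le\tau_0/\rho}\|u_n-U_{\rm DRM}(\rho t_n)\|_{L^2(\Omega)}\to0\quad\text{in probability as }\e\to0 .
\]
Moreover $U_{\rm DRM}(0)=\bar u$, and $U_{\rm DRM}(\tau)\to u_*$ in $L^2(\Omega)$ as $\tau\to\infty$.
\end{theorem}
\begin{proof}See Appendices~\ref{app_resolvent} and~\ref{app_main}.\end{proof}

In the whole range $1\ll t_n\ll\e^{-(d+2p-1)}$, the iteration therefore appears to have converged, but to the solution $\bar u$ of the wrong equation.

\subsection{Limit dynamics of PINN}
Define $Q_{ij}=[\chi_i,\chi_j]$. This matrix is finite because $A$ is smooth, and it is positive definite by~\eqref{eq_H}. Let $\cV=\{V\in H^1(\Omega):L_*V\in L^2(\Omega)\}$ and
\[
\mathfrak q(U,V)=\int_\Omega Q\nabla U\cdot\nabla V,\qquad\mathfrak b(U,V)=\int_\Omega L_*U\,L_*V+\lambda\int_{\partial\Omega}UV .
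\]
The space $H^1_\diamond=\{V\in H^1(\Omega):\int_{\partial\Omega}V=0\}$ is a Hilbert space under $\mathfrak q$. On it, $\mathfrak b$ is a closed form with dense domain $\cV\cap H^1_\diamond$. Let $\mathcal B\ge0$ be the associated self-adjoint operator, and define
\begin{equation}\label{eq_flow}
U_{\rm PINN}(\tau)=(I-e^{-\tau\mathcal B})u_* .
\end{equation}
This is the gradient flow, started at zero, of the homogenized PINN loss in the metric $\mathfrak q$.

\begin{theorem}\label{thm_pinn}
Consider~\eqref{eq_gd} for PINN with $p\ge2$ and smooth $A$, under~\eqref{eq_H} and~\eqref{eq_width}. For every $\tau_0<\infty$,
\[
\max_{n:\ t_n\le\tau_0/\rho}\|u_n-U_{\rm PINN}(\rho t_n)\|_{L^2(\Omega)}\to0\quad\text{in probability as }\e\to0 .
\]
Moreover $U_{\rm PINN}(0)=0$, and $U_{\rm PINN}(\tau)\to u_*$ in $H^1(\Omega)$ as $\tau\to\infty$.
\end{theorem}
\begin{proof}See Appendices~\ref{app_resolvent} and~\ref{app_main}.\end{proof}

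Inside $\Omega$ the limit satisfies $-\dv(Q\nabla\partial_\tau U)+L_*(L_*U-f)=0$. The decay rate of this equation at frequency $\xi$ is $(A_*\xi\cdot\xi)^2/(Q\xi\cdot\xi)$, which grows like $|\xi|^2$. The power $p$ enters only through the time scale and the matrix $Q$.

\subsection{Frequency bias and iteration counts}
We say that the medium has \emph{cubic symmetry} if $A=D(y)I$ and either $d=1$, or $D$ is invariant under permutations and sign changes of the coordinates. The tensors $\bar A,A_*,M(\tau),Q$ then commute with these symmetries and are scalar. We denote the scalars by $\bar D,D_*,M(\tau),q$.

\begin{corollary}\label{cor_bias}
Suppose that the medium has cubic symmetry.
\begin{enumerate}
\item[(i)] For DRM, if $u_*\in C_c^\infty(\Omega)$, then $U_{\rm DRM}(\tau)=g(\tau)u_*$. The scalar function $g$ solves $\bar Dg-M*g=D_*$ and does not depend on $u_*$.
\item[(ii)] For PINN, let $(\omega_j^2,\varphi_j)$ be the $L^2$-normalized Dirichlet eigenpairs of $-\Delta$ on $\Omega$. For every $f$ and $\lambda$,
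\[
u_*-U_{\rm PINN}(\tau)=\sum_je^{-D_*^2\omega_j^2\tau/q}\,(u_*,\varphi_j)_{L^2}\,\varphi_j .
\]
That is, the error solves the Dirichlet heat equation with diffusivity $D_*^2/q$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), insert $g(\tau)u_*$ in~\eqref{eq_memory} and use $f=-D_*\Delta u_*$. For (ii), let $V\in\cV$. Since $\varphi_j\in H^1_0$,
\[
\mathfrak b(\varphi_j,V)=-D_*^2\omega_j^2\int_\Omega\varphi_j\Delta V=\frac{D_*^2\omega_j^2}{q}\,\mathfrak q(\varphi_j,V).
\]
So $\varphi_j$ is an eigenfunction of $\mathcal B$, and the expansion of $u_*$ converges in $H^1_0$.
\end{proof}

For example, let $\Omega=(-1,1)$ and $D(y)=(2+\sin2\pi y)^{-1}$. Then $\chi'=D_*/D-1$, so $q=D_*^2(2\pi)^{2p}/(p!)^2$. For fixed $k$, the limit law gives the mode $\sin(k\pi x)$ the relative PINN error
\[
\exp\Big(-(p!)^2(k\pi)^2\Big(\frac\e{2\pi}\Big)^{2p}t_n\Big).
\]
The rate is proportional to $k^2$, as for unpreconditioned finite elements. For the same network and a constant coefficient, the rates found in~\cite{hlzz} are of order $k^{2-2p}$.

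\begin{corollary}\label{cor_steps}
In the setting of Theorem~\ref{thm_drm} or~\ref{thm_pinn}, let $f\ne0$ and $\eta=1/\Lambda$. Let $n_\delta$ be the first $n$ with $\|u_n-u^\e\|_{L^2}\le\delta$. For every sufficiently small fixed $\delta>0$, with probability tending to one,
\[
n_\delta=\Theta\big(\e^{-(d+2p-1)}\big)\ \text{ for DRM},\qquad n_\delta=\Theta\big(\e^{-(d+2p+1)}\big)\ \text{ for PINN}.
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop_cost}(d), it suffices to bound $\rho t_{n_\delta}$ above and away from zero. The upper bound holds because both limits tend to $u_*$. For PINN, the lower bound follows from continuity and $U_{\rm PINN}(0)=0\ne u_*$.

For DRM, put $\mathbf y_i=\int f\sigma_{\vartheta_i}$. Then $\int fu_n=\frac\eta N\sum_{j<n}\mathbf y^\top(I-\frac\eta N\mathbf R)^j\mathbf y$ is nondecreasing in $n$. Choose $\tau>0$ with $\int f(u_*-U_{\rm DRM}(\tau))\ge\Delta_f/2$. Then $\int f(u^\e-u_n)\ge\Delta_f/2-o(1)$ whenever $\rho t_n\le\tau$.
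\end{proof}

The fine scale of $u^\e$ vanishes in $L^2$, so these counts are the cost of computing the smooth part alone.

\section{Trainable Hidden Layers}\label{sec_adapt}

\subsection{Wide networks}
The limit laws persist when all parameters of a sufficiently wide network are trained at a common rate.

\begin{proposition}\label{prop_lazy}
Let $p\ge m+1$ and $N\ge\e^{-4s}$. Start from the data of~\eqref{eq_gd}, and update all of $a_i,w_i,b_i$ by gradient descent with the rate $\eta/N$. Then Theorems~\ref{thm_drm} and~\ref{thm_pinn} hold for the resulting iterates.
\end{proposition}
\begin{proof}See Appendix~\ref{app_lazy}.\end{proof}

\subsection{Arbitrary adaptation}
We now allow any width and large changes in the hidden layer. Let $u_n=\sum_{i=1}^Na_i^n\phi_i^n$ with features $\phi_i^n\in H^m(\Omega)$. Suppose that $\ba^0=0$ and, for fixed $c_0,C_0>0$ and steps $0<\eta_n\le C_0$,
\begin{equation}\label{eq_descent}
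\ba^{n+1}=\ba^n-\frac{\eta_n}N\nabla_\ba\cL(u_n),\qquad\cL(u_{n+1})\le\cL(u_n)-c_0\frac{\eta_n}N|\nabla_\ba\cL(u_n)|^2 .
\end{equation}
The rule that updates the features is otherwise arbitrary. It may be a simultaneous gradient step with any learning rate that satisfies an Armijo condition. It may also be a global minimization over the admissible hidden layers after each stable outer step. Set $t_n=\sum_{j<n}\eta_j$.

\begin{theorem}\label{thm_adapt}
Assume~\eqref{eq_H} and~\eqref{eq_descent}, and fix an integer $k\ge m$. Suppose that every $\nabla^{k+1}\phi_i^n$ is a measure on $\Omega$ of total variation at most $\Gamma_\e$. Let $\bar t_\e$ satisfy $\e^{2k}\Gamma_\e^2\,\bar t_\e\to0$. Then the following holds as $\e\to0$, uniformly in the width, the update rule and $t_n\le\bar t_\e$.
\begin{enumerate}
\item[(i)] For PINN with smooth $A$, $\|u_n\|_{W^{1,1}(\Omega)}\to0$ and $\cL(u_n)-\cL(0)\to0$.
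\item[(ii)] For DRM,
\begin{equation}\label{eq_pyth}
\|u_n-u^\e\|_\e^2=\Delta_f+\|u_n-\bar u\|_\e^2+o(1),
\end{equation}
and, for $n\ge1$,
\begin{equation}\label{eq_avg}
\frac1{t_n}\sum_{j<n}\eta_j\int_\Omega f(u^\e-u_j)\ge\Delta_f-\frac C{t_n}-o(1).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_adapt}.\end{proof}

By~\eqref{eq_pyth}, lowering the DRM loss during this period only brings the network closer to $\bar u$. By~\eqref{eq_avg}, the error is on average visible against the fixed test function $f$, so it is a macroscopic error. Two cases are of particular interest.
\begin{itemize}
\item For $\ReLU^p$ features with $|w_i^n|\le C$ and arbitrary biases, take $k=p$ and $\Gamma_\e=C$. The conclusions hold for all $t_n=o(\e^{-2p})$.
\item For the scaled $\sin$ and $\tanh$ features of~\cite{hlzz} with $|w_i^n|\le\e^{-\theta}$, $0\le\theta<1$, take $\Gamma_\e=C_k\e^{-\theta(k+1)}$ with $k$ large. The conclusions hold up to any fixed power of $1/\e$.
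\end{itemize}
The exponent in the first case cannot be improved.

\begin{proposition}\label{prop_sharp}
Consider DRM or PINN with $p\ge m$. For every $\delta>0$ there is $C_\delta$ with the following property. For all small $\e$ there are finitely many hidden parameters in $\Theta$ for which~\eqref{eq_gd} gives $\cL(u_n)-\cL(u^\e)\le\delta$ whenever $t_n\ge C_\delta\e^{-2p}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app_sharp}.\end{proof}

With $\eta\le\min\{1,1/\Lambda\}$ this iteration satisfies~\eqref{eq_descent}. The best hidden layer therefore shortens the training time of a random one by a factor of order $\e^{-(d-1)}$, and no more. The gain comes from aligning the neurons with the wave vectors of the medium.

\section{Discussion and Conclusion}\label{sec_conclusion}
In the periodic media considered here, a shallow network cannot learn the smooth part of the solution before it learns the correctors. The overall frequency bias thus cannot be read off from the order of the operator and the smoothness of the activation. The same network has a low-frequency bias for the Poisson equation and, under PINN, a bias toward high macroscopic frequencies in a heterogeneous medium. For DRM, a long plateau of the loss does not indicate that the macroscopic solution is correct.

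We have not treated sampled losses, momentum or Adam, or media that are random or violate~\eqref{eq_H}. The limit theorems give no rate in $\e$. Proposition~\ref{prop_sharp} uses a hidden layer built from the medium and the solution, and it remains open whether gradient training finds such a layer in time $O(\e^{-2p})$ when $d\ge2$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof for Lemma~\ref{lem_radon}}\label{app_radon}
We use the polar formula $\int_{\Sd}\int_\R F(rw)\,dr\,dw=2\int F(\xi)|\xi|^{1-d}d\xi$. For $Z\in C_c^\infty(\Omega)$,
\[
T^*Z(w,b)=\int_\R\mathcal RZ(w,t)\,\sigma(t-b)\,dt .
\]
The Radon transform $\mathcal RZ(w,\cdot)$ is supported in $(-1,1)$, and its Fourier transform is $r\mapsto\hat Z(rw)$.

(i) Only the values of $\sigma$ on $[-2,2]$ matter. After a smooth cutoff, the Fourier transform of $\sigma$ is $O((1+|r|)^{-p-1})$. Hence
\[
\|T^*Z\|^2\le C\int|\hat Z|^2(1+|\xi|)^{-2p-2}|\xi|^{1-d}d\xi\le C\|Z\|^2_{H^{-s}(\R^d)} .
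\]
For $|\xi|\le1$ we used $|\hat Z(\xi)|\le C\|Z\|_{H^{-s}}$, which holds because $Z$ is supported in the unit ball. By the Hahn--Banach theorem, $T\beta|_\Omega$ extends to a function in $H^s(\R^d)$ of norm at most $C\|\beta\|$.

(ii) By the moment condition, $T^*Z(w,b)=0$ for $|b|\ge1$. Also $\partial_b^{p+1}T^*Z=(-1)^{p+1}p!\,\mathcal RZ$. Plancherel's identity gives
\[
\|T^*Z\|^2=\frac{(p!)^2}{2\pi|\Sd|}\int|\hat Z|^2|\xi|^{-2s}d\xi=\gamma^{-1}|Z|^2_{\dot H^{-s}} .
\]

(iii) By Fourier inversion, $v(x)$ is the average over $w\in\Sd$ of $g_w(w\cdot x)$, where
\[
g_w(t)=\frac{|\Sd|}{2(2\pi)^d}\int_\R\hat v(rw)|r|^{d-1}e^{irt}dr .
\]
Taylor's formula for $g_w$ at $-1$ gives $v=T\beta'+P$ on $\Omega$, with $\beta'(w,b)=2g_w^{(p+1)}(b)/p!$. Here $P$ is a polynomial of degree at most $p$ whose coefficients are bounded by $C\int(1+|\xi|)^p|\hat v|$. Extending the integral in $b$ to $\R$ and applying Plancherel's identity yields $\|\beta'\|^2\le\gamma|v|^2_{\dot H^s}$.

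Finally, $(w\cdot x-b)^p=\sigma_\vartheta+(-1)^p\sigma_{-\vartheta}$, and $\mu$ is symmetric. So the range of $T$ contains $\int\beta(\vartheta)(w\cdot x-b)^pd\mu$ for every $\beta$. These integrals give all polynomials of degree at most $p$, because the functions $(w\cdot x-b)^p$ span that space. A linear right inverse of $T$ on this finite-dimensional space provides $\beta''$.\qed

\subsection{Proof for Lemma~\ref{lem_sample}}\label{app_sample}
We first show that for every $\vartheta=(w,b)\in\Theta$ there is $\beta$ with
\begin{equation}\label{eq_leverage}
\|\beta\|^2+\|\sigma_\vartheta-T\beta\|_{(h)}^2\le Ch^{-d}.
\end{equation}
Let $\iota=1$ if $b\ge0$ and $\iota=-1$ otherwise. On $G=\{\zeta\in w^\perp:|\zeta|\le1\}\times[0,1]$, choose a polynomial $\Pi$ with $\int_G\Pi P=P(0)$ for all polynomials $P$ of degree at most $p$. By rotation it can be bounded independently of $w$. Put
\[
v(x)=\int_G\Pi(\zeta,c)\,\sigma\big((w+h\zeta)\cdot x-(b-\iota hc)\big)\,d\zeta\,dc .
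\]
The map $(\zeta,c)\mapsto(w+h\zeta,\,b-\iota hc)/|w+h\zeta|$ is injective from $G$ into $\Theta$, with Jacobian comparable to $h^d$. By the homogeneity of $\sigma$, we have $v=T\beta$ with $\|\beta\|^2\le Ch^{-d}$.

Let $x\in\Omega$. If $|w\cdot x-b|>2h$, then $\sigma(\cdots)$ is a polynomial of degree at most $p$ in $(\zeta,c)\in G$, so $v(x)=\sigma_\vartheta(x)$. The remaining slab has volume $O(h)$, and there the $j$-th derivatives of both functions are $O(h^{p-j})$ for $j\le m$. Thus $\|\sigma_\vartheta-v\|_{(h)}^2\le Ch^{2p+1-2s}=Ch^{-d}$, which proves~\eqref{eq_leverage}.

Regard $T$ and $T_N$ as maps into $H^m(\Omega)$ with the norm $\|\cdot\|_{(h)}$, and let $K=TT^*$ and $K_N=T_NT_N^*$. The map $(\beta,r)\mapsto(K+I)^{-1/2}(T\beta+r)$ has norm one. So the independent vectors $X_i=(K+I)^{-1/2}\sigma_{\vartheta_i}$ satisfy $\|X_i\|^2\le Ch^{-d}$, and $\|\mathbb E\,X_i\otimes X_i\|\le1$.

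We apply~\cite[Lemma 1]{oliveira}. For i.i.d.\ vectors with $\|X_i\|^2\le B$ and $\|\mathbb E\,X_i\otimes X_i\|\le1$, and for $\delta\le1$, it gives
\[
\mathbb P\Big(\Big\|\frac1N\sum_iX_i\otimes X_i-\mathbb E\,X_1\otimes X_1\Big\|>\delta\Big)\le CN^2e^{-cN\delta^2/B}.
\]
The constants are absolute, so the bound passes to separable Hilbert spaces by projection. Outside this event,
\[
(1-\delta)(K+I)\le K_N+I\le(1+\delta)(K+I).
\]
In particular $K_N\le(1+2\delta)(K+I)$ and $K\le(1+2\delta)(K_N+I)$. Douglas' lemma~\cite{douglas} states that $P_1P_1^*\le cP_2P_2^*$ implies $P_1=P_2R$ with $\|R\|^2\le c$. Apply it with $P_1=T_N$ and $P_2(\beta,r)=T\beta+r$, and then with $T$ and $T_N$ exchanged.\qed

\subsection{Proof for Lemma~\ref{lem_lock}}\label{app_lock}
Let $\mathbf d=\dv A$, and extend $\nabla u$ to $G\in W^{1,r}(\R^d)$ with comparable norm. By~\eqref{eq_H}, $e\mapsto\|\mathbf d\cdot e\|_{L^r(\Td)}$ is a norm on $\R^d$. Let $P\subset\Omega$ be a period cell. Applying this to the mean of $G$ on $P$, and using the Poincar\'e inequality, we get
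\[
\|G\|_{L^r(P)}\le C\big(\|\mathbf d^\e\cdot G\|_{L^r(P)}+\e\|\nabla G\|_{L^r(P)}\big).
\]
By the interior cone condition, each cell $P'$ that meets $\Omega$ lies, together with some cell $P\subset\Omega$, in a ball $B'$ of radius $C\e$. The Poincar\'e inequality on $B'$ gives $\|G\|_{L^r(P')}\le C(\|G\|_{L^r(P)}+\e\|\nabla G\|_{L^r(B')})$. These balls have bounded overlap, so
\[
\|\nabla u\|_{L^r(\Omega)}\le C\big(\|\mathbf d^\e\cdot\nabla u\|_{L^r(\Omega)}+\e\|\nabla u\|_{W^{1,r}(\Omega)}\big).
\]
It remains to use the identity $\mathbf d^\e\cdot\nabla u=-\e L_\e u-\e A^\e:\nabla^2u$.\qed

\subsection{Proof for Proposition~\ref{prop_cost}}\label{app_cost}
By~\eqref{eq_width}, we can choose $h=o(\e^{(s-1)/(s-m)})$ and $\delta\to0$ with $Nh^d\delta^2/\log N\to\infty$. We use the events of Lemma~\ref{lem_sample}. Let $\alpha,\beta$ be paired as in either part of that lemma, and let $R$ be the norm of the one that was given. Since $h\le\e$, the remainder $r=\cT\alpha-\e^{1-s}T\beta$ satisfies
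\begin{equation}\label{eq_rem}
\|r\|_{H^m}+\|Jr\|\le C\big(\|r\|_{H^m}+\e^{1-m}\|r\|_{H^1}\big)\le C\e^{1-s}h^{s-m}R=o(1)R .
\end{equation}
For $W\in C_c^\infty(\R^d\times\Td)$ with Fourier coefficients $W_\bk(x)$, the Fourier transform of $W^\e$ is $\sum_\bk\hat W_\bk(\xi-2\pi \bk/\e)$. Since $\hat W_\bk(\xi)$ decays rapidly in $(\bk,\xi)$, we have for each $l>0$
\begin{equation}\label{eq_osc}
\e^{2l}|W^\e|^2_{\dot H^l}\to\sum_\bk|2\pi \bk|^{2l}\|W_\bk\|_{L^2}^2,\qquad\int(1+|\xi|)^p|\widehat{W^\e}|\,d\xi\le C_W\e^{-p}.
\end{equation}

(a) For DRM this is Friedrichs' inequality. For PINN, write $u=\cT\alpha=v+r$. Lemma~\ref{lem_radon}(i) gives $\e^{s-1}\|v\|_{H^s}\le C\|\alpha\|$. Since $s>2$, interpolation and Young's inequality give, for every $\theta>0$,
\[
\e\|\nabla v\|_{H^1}\le\theta\|\nabla v\|_{L^2}+C_\theta\e^{s-1}\|v\|_{H^s}.
\]
With~\eqref{eq_rem}, it follows that $\e\|\nabla u\|_{H^1}\le\theta\|\nabla u\|_{L^2}+C_\theta\|\alpha\|$. Insert this in Lemma~\ref{lem_lock} and take $\theta$ small to obtain the gradient bound. Friedrichs' inequality and the boundary component of $J$ then give the $H^1$ bound.

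(b) Fix an integer $\ell$ with $2\ell>s$. For $W\in C_c^\infty(\Omega\times\Td)$, let $Z_\e=\e^{2\ell-1}(-\Delta)^\ell W^\e$. For any sequence $u_\e$ with two-scale limit $(U,U_1)$, one integration by parts gives
\begin{equation}\label{eq_test}
\int_\Omega Z_\e u_\e=\int_\Omega\Big(\big(\nabla_y(-\Delta_y)^{\ell-1}W\big)^\e+O(\e)\Big)\cdot\nabla u_\e\to\int_\Omega\big\langle U_1(-\Delta_y)^\ell W\big\rangle .
\end{equation}
By~\eqref{eq_rem}, we may apply this to $u_\e=\e^{1-s}T\beta_\e$ with $\|\beta_\e\|\le(1+o(1))\|\alpha_\e\|$. The function $Z_\e$ is orthogonal to the polynomials of degree at most $p$, and $\e^{1-s}|Z_\e|_{\dot H^{-s}}=\e^{2\ell-s}|W^\e|_{\dot H^{2\ell-s}}$. Lemma~\ref{lem_radon}(ii) and~\eqref{eq_osc} give
\[
\Big|\int_\Omega\big\langle U_1(-\Delta_y)^\ell W\big\rangle\Big|\le\gamma^{-1/2}\Big(\sum_\bk|2\pi \bk|^{4\ell-2s}\|W_\bk\|_{L^2}^2\Big)^{1/2}\liminf\|\alpha_\e\| .
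\]
The functions $(-\Delta_y)^\ell W$ are all the test functions with mean zero in $y$. So (b) follows from the duality between $H^s_\#$ and $H^{-s}_\#$.

(c) Lemma~\ref{lem_radon}(iii) and~\eqref{eq_osc} give $v_\e=\e^{1-s}T\beta_\e$ on $\Omega$, with
\[
\|\beta_\e\|\le\gamma^{1/2}\e^{s-1}|v_\e|_{\dot H^s}+C\e^{s-p}\to\Big(\int_{\R^d}[V_1]^2\Big)^{1/2}.
\]
If $V_1=V_2=0$, then $\|\beta_\e\|\le C_V\e^{s-1}$. Now use the second part of Lemma~\ref{lem_sample} and~\eqref{eq_rem}.

(d) We have $\Lambda\le\max_i\|J\sigma_{\vartheta_i}\|^2\le C\e^{2-2m}$. By~\eqref{eq_H}, the coordinate function $x_1$ has $\|Jx_1\|^2\ge c\e^{2-2m}$. Since $\Lambda=\rho\|J\cT\|^2$, the lower bound follows from (c) with $V=x_1$ on $\Omega$.\qed

\subsection{Convergence of the resolvents}\label{app_resolvent}
Here and in Appendix~\ref{app_main}, we fix a sequence $\e\to0$ and hidden parameters as in Proposition~\ref{prop_cost}. Let $\sS=J\cT$ and $H=\sS^*\sS$, and let $U(\tau)$ denote the relevant limit, $U_{\rm DRM}(\tau)$ or $U_{\rm PINN}(\tau)$.

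\begin{lemma}\label{lem_resolvent}
For every $z>0$, $\cT(H+z)^{-1}\sS^*Y$ converges in $L^2(\Omega)$ to a limit $U^z$. For large $z$, $U^z=z\int_0^\infty e^{-z\tau}U(\tau)\,d\tau$.
\end{lemma}
\begin{proof}
The vector $\alpha_\e=(H+z)^{-1}\sS^*Y$ minimizes $\mathcal F_\e(\alpha)=\cL(\cT\alpha)+\frac z2\|\alpha\|^2$. Comparison with $\alpha=0$ bounds $\alpha_\e$ and $\sS\alpha_\e$. By Proposition~\ref{prop_cost}(a), a subsequence of $u_\e=\cT\alpha_\e$ has a two-scale limit $(U^z,U_1)$. It suffices to identify $U^z$ uniquely.

\emph{DRM.} Proposition~\ref{prop_cost}(b) and (c) give
\[
\mathcal E(U^z,U_1)+\frac z2\int_\Omega[U_1]^2\le\liminf\mathcal F_\e(\alpha_\e)\le\mathcal E(V,V_1)+\frac z2\int_\Omega[V_1]^2
\]
for all $V\in C_c^\infty(\R^d)$ and $V_1\in C_c^\infty(\Omega\times\Td)$. By density, $(U^z,U_1)$ minimizes the right side over $H^1(\Omega)\times L^2(\Omega;H^s_\#)$. Minimizing first in $V_1$ and using~\eqref{eq_Az}, we see that $U^z$ is the minimizer of $E_{A_z}$. Since $A_z=\bar A-\int_0^\infty e^{-z\tau}M(\tau)d\tau$, the Laplace transform of~\eqref{eq_memory}, multiplied by $z$, is the Euler--Lagrange equation of $E_{A_z}$.

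\emph{PINN.} Here $L_\e u_\e$ is bounded in $L^2$. Testing it against $\e W^\e$ with $W\in C_c^\infty(\Omega\times\Td)$ gives $\dv_yA(\nabla U^z+\nabla_yU_1)=0$, so $U_1=\sum_j\chi_j\partial_jU^z$. Testing against $C_c^\infty(\Omega)$ then gives $L_\e u_\e\rightharpoonup L_*U^z$ in $L^2$. Thus $U^z\in\cV$, and Proposition~\ref{prop_cost}(b) gives
\[
\liminf\mathcal F_\e(\alpha_\e)\ge\mathcal F(U^z),\qquad\mathcal F(V):=\tfrac12\mathfrak b(V-u_*,V-u_*)+\tfrac z2\mathfrak q(V,V).
\]
For the upper bound, let $\chi_{ij}$ be the smooth mean-zero periodic solution of
\[
-\dv(A\nabla\chi_{ij})=\big(A(e_j+\nabla\chi_j)\big)_i+\dv(Ae_i\chi_j)-(A_*)_{ij}.
\]
For smooth $V$, the classical expansion~\cite{blp}
\begin{equation}\label{eq_expansion}
v_\e=V+\e\sum_j\chi_j^\e\,\partial_jV+\e^2\sum_{i,j}\chi_{ij}^\e\,\partial_{ij}V
\end{equation}
satisfies $L_\e v_\e=L_*V+O(\e)$ and $v_\e=V+O(\e)$ uniformly on $\overline\Omega$. Take $V\in C_c^\infty(\R^d)$, and multiply the two sums by a cutoff $0\le\zeta\le1$ that equals one near $\overline\Omega$. The limiting cost in Proposition~\ref{prop_cost}(c) is then $\int\zeta^2Q\nabla V\cdot\nabla V$. Shrinking the support of $\zeta$ to $\overline\Omega$ gives $\mathcal F(U^z)\le\mathcal F(V)$.

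Such $V$ are dense in $\cV$ for the graph norm. Indeed, suppose that a functional $V\mapsto(F,V)_{H^1(\Omega)}+\int_\Omega GL_*V$, with $G\in L^2(\Omega)$, vanishes on them. The zero extension $\tilde G$ satisfies $L_*\tilde G\in H^{-1}(\R^d)$. Hence $\tilde G\in H^1(\R^d)$ and $G\in H^1_0(\Omega)$. The functional is then continuous in the $H^1$ norm, so it vanishes on $\cV$.

Therefore $U^z$ is the unique minimizer of $\mathcal F$ on $\cV$, and
\[
z\,\mathfrak q(U^z,V)+\mathfrak b(U^z-u_*,V)=0\qquad\text{for all }V\in\cV .
\]
The choice $V=1$ shows that $U^z\in H^1_\diamond$. Hence $U^z=u_*-z(z+\mathcal B)^{-1}u_*$, which is $z$ times the Laplace transform of~\eqref{eq_flow}.
\end{proof}

\subsection{Proof for Theorems~\ref{thm_drm} and~\ref{thm_pinn}}\label{app_main}
\emph{Step 1: the iteration.} In the variable $\alpha$, iteration~\eqref{eq_gd} is gradient descent for $\frac12\|\sS\alpha-Y\|^2$ with step $\kappa=\rho\eta$. We have $0\le\kappa H\le I$ and $n\kappa=\rho t_n$, and $\kappa\to0$ by Proposition~\ref{prop_cost}(d). The iterates are
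\[
\alpha_n=P_n(H)\sS^*Y,\qquad P_n(\xi)=\frac{1-(1-\kappa\xi)^n}\xi,\qquad Y-\sS\alpha_n=(I-\kappa\sS\sS^*)^nY .
\]
On $[0,1/\kappa]$ we have $0\le P_n\le n\kappa$, $\xi P_n\le1$ and $\sqrt\xi\,(1-\kappa\xi)^n\le(n\kappa)^{-1/2}$. Writing $Y=(Y-\sS\alpha)+\sS\alpha$, we obtain for $n\ge1$ and every $\alpha$
\begin{equation}\label{eq_compare}
\|\alpha_n\|^2\le\rho t_n\|Y\|^2,\qquad\|\sS\alpha_n-Y\|\le\|\sS\alpha-Y\|+\frac{\|\alpha\|}{\sqrt{\rho t_n}} .
\end{equation}
These bounds hold for any hidden parameters. In particular $\cL(u_n)\le\cL(0)$.

\emph{Step 2: functions of $H$.} Let $\cC$ be the Banach space of functions $F$ such that $(1+\xi)F(\xi)$ is continuous on $[0,\infty]$, with norm $\sup(1+\xi)|F(\xi)|$. Put $\Phi_\e(F)=\cT F(H)\sS^*Y$. Proposition~\ref{prop_cost}(a) and the singular value decomposition of $\sS$ give
\begin{equation}\label{eq_calculus}
\|\Phi_\e(F)\|_{H^1}\le C\sup_{0\le\xi\le1/\kappa}(\xi+\sqrt\xi)|F(\xi)|\le C\sup_{0\le\xi\le1/\kappa}(1+\xi)|F(\xi)| .
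\end{equation}
Let $G_z(\xi)=(\xi+z)^{-1}$. Differentiating at $z=1$ shows that the closed span of the $G_z$ in $\cC$ contains $(1+\xi)^{-j}$ for all $j\ge1$. By the Weierstrass theorem, this closed span is $\cC$. Lemma~\ref{lem_resolvent} and~\eqref{eq_calculus} therefore give $\Phi_\e(F)\to\Phi(F)$ in $L^2$ for all $F\in\cC$, where $\Phi:\cC\to L^2(\Omega)$ is bounded and $\Phi(G_z)=U^z$.

Let $F_\tau(\xi)=(1-e^{-\tau\xi})/\xi$. The map $\tau\mapsto F_\tau$ is continuous from $(0,\infty)$ into $\cC$, with $\|F_\tau\|_\cC\le1+\tau$, and $G_z=z\int_0^\infty e^{-z\tau}F_\tau\,d\tau$. By Lemma~\ref{lem_resolvent} and the uniqueness of the Laplace transform, $\Phi(F_\tau)=U(\tau)$ for every $\tau>0$.

The function $U$ is continuous on $[0,\tau_0]$. To prove uniform convergence, it thus suffices to show that $u_n\to U(\tau)$ whenever $n=n(\e)$ satisfies $\rho t_n\to\tau\in[0,\tau_0]$ and, for DRM, $t_n\to\infty$.

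\emph{Step 3: the case $\tau>0$.} Here $n\to\infty$, and
\[
(1+\xi)|P_n(\xi)-F_{n\kappa}(\xi)|=(1+1/\xi)\,|(1-\kappa\xi)^n-e^{-n\kappa\xi}| .
\]
For $\xi\le1$ this is at most $n\kappa^2\to0$. For $1\le\xi\le1/\kappa$ it is at most $2\sup_{0\le r\le1}|(1-r)^n-e^{-nr}|\to0$. By~\eqref{eq_calculus}, $u_n=\Phi_\e(P_n)\to\Phi(F_\tau)=U(\tau)$.

\emph{Step 4: the case $\tau=0$.} By~\eqref{eq_compare}, $\alpha_n\to0$ and $Ju_n$ is bounded.

For DRM, Proposition~\ref{prop_cost}(b) shows that any two-scale limit of $u_n$ has the form $(U^0,0)$. Hence $E_{\bar A}(U^0)\le\liminf\cL(u_n)$ along the subsequence. For $V\in C_c^\infty(\R^d)$, insert in~\eqref{eq_compare} the vector from Proposition~\ref{prop_cost}(c) with $\|\alpha\|^2\le C_V\rho$. Since $t_n\to\infty$, we get $\limsup\cL(u_n)\le E_{\bar A}(V)$. Thus $U^0=\bar u$, which equals $U(0)$ by~\eqref{eq_memory}.

For PINN, Proposition~\ref{prop_cost}(a) gives $\nabla u_n\to0$ in $L^2$. So $L_\e u_n$ tends to zero in distributions and, being bounded, weakly in $L^2$. The inequality $\cL(u_n)\le\cL(0)$ reads
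\begin{equation}\label{eq_zero}
\|L_\e u_n\|_{L^2(\Omega)}^2+\lambda\|u_n\|^2_{L^2(\partial\Omega)}\le2\int_\Omega fL_\e u_n\to0 .
\end{equation}
Hence $u_n\to0=U(0)$ in $H^1$.

\emph{Step 5: large $\tau$.} For PINN, $\mathfrak b(V,V)=0$ implies $V=0$. So $\mathcal B$ is injective, and $e^{-\tau\mathcal B}u_*\to0$ by the spectral theorem. For DRM, given $\delta>0$, choose smooth compactly supported $V,V_1$ with $\mathcal E(V,V_1)\le\min\mathcal E+\delta^2/2$. Proposition~\ref{prop_cost}(c) and~\eqref{eq_ls} provide $\alpha$ with $\|\alpha\|\le C_\delta$ and $\limsup\|\sS\alpha-Y\|\le\delta$. Letting $\e\to0$ in~\eqref{eq_compare} with $\rho t_n\to\tau$ gives $\|U(\tau)-u_*\|_{L^2}\le C(\delta+C_\delta\tau^{-1/2})$.\qed

\subsection{Proof for Proposition~\ref{prop_lazy}}\label{app_lazy}
Since $d(s-1)/(s-m)<3s$, condition~\eqref{eq_width} holds. Let $\tilde u_n$ be the fully trained iterates, and let $t=\tau_0/\rho$. We show that $\|\tilde u_n-u_n\|_{H^m}\le C\e^3$ for $t_n\le t$ and small $\e$.

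Because $p\ge m+1$, the map $\vartheta\mapsto\sigma_\vartheta\in H^m(\Omega)$ is $C^1$ with bounded derivative near $\Theta$. Also $\|Jv\|\le C\e^{-1}\|v\|_{H^m}$. Let $\beta^n$ and $\tilde\beta^n$ be $N$ times the outer weights of $u_n$ and $\tilde u_n$. Let $\sS_n\beta=N^{-1}\sum_i\beta_iJ\sigma_{\vartheta_i^n}$ and $r_n=Y-\sS_n\tilde\beta^n$.

Suppose inductively that $\|r_j\|\le\|Y\|+1$ and $|\vartheta_i^j-\vartheta_i^0|\le1/2$ for $j<n$. Summing the updates gives, for $j\le n$,
\[
|\tilde\beta_i^j|\le\frac{Ct}\e,\qquad|\vartheta_i^j-\vartheta_i^0|\le\omega:=\frac{Ct^2}{N^2\e^2}=o(1),\qquad\|\sS_j-\sS_0\|\le\frac{C\omega}\e .
\]
The outer update is
\[
\tilde\beta^{j+1}=(I-\eta\sS_0^*\sS_0)\tilde\beta^j+\eta\sS_0^*Y+\eta\big[(\sS_j-\sS_0)^*r_j-\sS_0^*(\sS_j-\sS_0)\tilde\beta^j\big],
\]
and $\beta^j$ obeys the same recursion without the bracket. The bracket has norm at most $C\omega t\e^{-3}$, and $\|I-\eta\sS_0^*\sS_0\|\le1$. Hence
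\[
\|\tilde\beta^n-\beta^n\|\le Ct^4N^{-2}\e^{-5}\le C\e^3 .
\]
It follows that $\|\tilde u_n-u_n\|_{H^m}\le C(\e^3+\omega t/\e)\le C\e^3$ and $\|r_n\|\le\|Y\|+C\e^2$. This closes the induction.\qed

\subsection{Proof for Theorem~\ref{thm_adapt}}\label{app_adapt}
Write $\mathbf g_j=\nabla_\ba\cL(u_j)$. By~\eqref{eq_ls} and~\eqref{eq_descent}, $\sum_j\eta_j|\mathbf g_j|^2/N\le C$. The Cauchy--Schwarz inequality gives $\sum_i|a_i^n|\le\sqrt N|\ba^n|\le C\sqrt{t_n}$. Hence, for $t_n\le\bar t_\e$,
\begin{equation}\label{eq_tv}
\e^k\,|\nabla^{k+1}u_n|(\Omega)\le C\e^k\Gamma_\e\sqrt{\bar t_\e}\to0,\qquad\cL(u_n)\le\cL(0).
\end{equation}
We argue along an arbitrary sequence of such iterates, which gives the stated uniformity.

(i) Since $k\ge2$, the interpolation inequality for intermediate derivatives~\cite[Theorem 5.2]{adams} gives, for each $\theta>0$ and small $\e$,
\[
\e\|\nabla u\|_{W^{1,1}}\le\theta\|\nabla u\|_{L^1}+C_\theta\,\e^k|\nabla^{k+1}u|(\Omega).
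\]
It extends from $W^{k+1,1}$ to measure-valued top derivatives by smooth approximation. Lemma~\ref{lem_lock} with $r=1$ and~\eqref{eq_tv} now give $\|\nabla u_n\|_{L^1}\to0$. As before, $L_\e u_n\rightharpoonup0$ in $L^2$, and~\eqref{eq_zero} holds. Both claims follow, the first by Friedrichs' inequality in $W^{1,1}$.

(ii) The sequence $u_n$ is bounded in $H^1$. Let $(U,U_1)$ be a two-scale limit, and take $Z_\e$ as in~\eqref{eq_test} with $2\ell\ge k+1$. Moving $k+1$ derivatives onto $u_n$ gives
\[
\Big|\int Z_\e u_n\Big|\le C\e^k|\nabla^{k+1}u_n|(\Omega)\to0 .
\]
Thus $U_1=0$. With the test function $A(y)\nabla\bar u(x)$ we obtain
\[
(u_n,\bar u)_\e\to\int_\Omega\bar A\nabla U\cdot\nabla\bar u+\lambda\int_{\partial\Omega}U\bar u=\int_\Omega fU .
\]
So $(u_n,\bar u)_\e=\int fu_n+o(1)$. Also $\|\bar u\|_\e^2\to\int f\bar u$. Therefore
\begin{equation}\label{eq_norm}
\|u_n\|_\e^2=\|u_n-\bar u\|_\e^2+2\int fu_n-\int f\bar u+o(1).
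\end{equation}
Since $\|u_n-u^\e\|_\e^2=\|u_n\|_\e^2-2\int fu_n+\int fu^\e$, this proves~\eqref{eq_pyth}.

The network is linear in $\ba$, so~\eqref{eq_norm} also gives
\[
\ba^j\cdot\mathbf g_j=\|u_j\|_\e^2-\int fu_j\ge\int f(u_j-\bar u)-o(1).
\]
Summing the increments of $N|\ba^j|^2$, and using $\eta_j\le C_0$, we find
\[
0\le N|\ba^n|^2=\sum_{j<n}\Big(-2\eta_j\,\ba^j\cdot\mathbf g_j+\frac{\eta_j^2}N|\mathbf g_j|^2\Big)\le-2\sum_{j<n}\eta_j\int f(u_j-\bar u)+o(1)\,t_n+C .
\]
Together with~\eqref{eq_gap} and $u^\e\to u_*$, this gives~\eqref{eq_avg}.\qed

\subsection{Proof for Proposition~\ref{prop_sharp}}\label{app_sharp}
Restrictions of Schwartz functions $V$ with compactly supported $\hat V$ are dense in $H^2(\Omega)$, and hence in $H^1(\Omega)$ and in $\cV$. Choose such a $V$ close to $u_*$. For PINN, let $v_\e$ be given by~\eqref{eq_expansion}. For DRM, omit the last sum and replace each $\chi_j$ by a smooth approximation in $H^1_\#$. In both cases we can arrange that $\limsup\|Jv_\e-Y\|<\sqrt\delta/3$.

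Let $G$ be a derivative of $V$, and let $\bk\in\mathbb Z^d\setminus\{0\}$. Apply Lemma~\ref{lem_radon}(iii) to $G(x)\cos(2\pi \bk\cdot x/\e)$ or $G(x)\sin(2\pi \bk\cdot x/\e)$. The density $\beta'$ vanishes unless $w$ is within $C\e$ of $\pm \bk/|\bk|$, and this set has $\mu$-measure at most $C\e^{d-1}$. By the Cauchy--Schwarz inequality,
\[
\|\beta'+\beta''\|_{L^1(\mu)}\le C\e^{(d-1)/2}(|\bk|/\e)^s+C(|\bk|/\e)^p\le C|\bk|^s\e^{-p-1}.
\]
Summing the Fourier series of the smooth periodic factors gives $v_\e=T\beta$ on $\Omega$, with $B:=\|\beta\|_{L^1(\mu)}\le C\e^{-p}$. The constant depends on $\delta$.

We may assume $B>0$. Draw $\vartheta_i$ independently from $|\beta|\,d\mu/B$, and put $a_i=B\operatorname{sign}\beta(\vartheta_i)/N$. Then $v=\sum a_i\sigma_{\vartheta_i}$ has mean $v_\e$, and $\mathbb E\|J(v-v_\e)\|^2\le CB^2/(N\e^2)$. For large $N$, fix a realization with $\|J(v-v_\e)\|\le\sqrt\delta/3$. Its rescaled weights satisfy $\|\alpha\|^2=\rho B^2$. By~\eqref{eq_compare},
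\[
\|Ju_n-Y\|\le\tfrac23\sqrt\delta+B/\sqrt{t_n}\le\sqrt\delta\qquad\text{when }t_n\ge9B^2/\delta .
\]
The claim follows from~\eqref{eq_ls}.\qed

\end{document}
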